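\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb E}\def\R{\mathbb R}\def\T{\mathcal T}\def\N{\mathcal N}
\def\F{\mathcal F}\def\D{\mathcal D}\def\W{\mathcal W}\def\V{\mathcal V}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cH{\mathcal H}\def\cK{\mathcal K}
\def\la{\langle}\def\ra{\rangle}\def\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Fully lifted random duality for arbitrary sets and arbitrary spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip
Stojnic's fully lifted random duality theory (fl RDT) describes min--max problems with a Gaussian bilinear term, under a stationarity assumption. We prove an unconditional strong duality for every bi-orthogonally invariant matrix of bounded norm. The feasible sets and the objective need only be bounded, with no convexity, product structure or symmetry. The singular values need no limit law and may have outliers. The dual is a Parisi-type functional evaluated on the cells of a partition, and the number of cells depends on the accuracy but not on the dimension. On each cell it is a convex minimization problem. The result covers several independent matrices, and it gives the asymptotically exact distance between one subset of the sphere and a random rotation of another.

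\medskip\noindent{\bf Index Terms: Random optimization; Fully lifted duality; Haar matrices; Kinematic formula.}

\section{Introduction}

Our starting point is the program
\[
\min_{x\in\cX} f(x)\qquad\text{subject to}\qquad Ax=\mathbf a,\quad Bx\le \mathbf b,
\]
where $\cX\subseteq\R^n$, the matrices are random, and the number of constraints is proportional to $n$. Stack $A$ and $B$ into a matrix $G$. Lagrange multipliers then make the program a case of
\begin{equation}\label{xi}
\xi=\inf_{x\in\cX}\sup_{y\in\cY}\big(f(x,y)+y^TGx\big).
\end{equation}
We want a formula for $\xi$ that no longer contains a random matrix.

For Gaussian $G$, Gordon's inequality \cite{Gor} gives a lower bound, which is tight for convex problems \cite{TOH}. For nonconvex problems, Theorem 3 of \cite{Sto} identifies $\xi$ with a stationary value of a hierarchical, or fully lifted, dual. It assumes a ``complete sfl RDT frame'' and does not say which stationary point to take.

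Many related formulas have since been proved. They include the Ising and spherical perceptrons \cite{OA1,CM} and nonconvex Gaussian spin glasses with independent spins \cite{CIM,BCHIM}. For orthogonally invariant matrices, there are formulas for convex separable regression \cite{GAK} and, when the spectrum has no outliers, for the Ising spin glass and the spherical perceptron \cite{OA2}. Intersections of randomly rotated convex cones are also understood \cite{ALMT}. Each of these results uses convexity, or a product or spherical configuration space.

Here we treat arbitrary sets and arbitrary bounded spectra together (Theorems \ref{main} and \ref{minmax}). Compared with \cite{Sto}, the stationarity assumption is removed and Gaussian matrices become a special case. The dual changes as well: it involves a partition, and an optimization replaces the stationarity equations.

The proof reveals the singular vectors in small blocks and shows that the dual value of the remaining problem is conserved. An arbitrary set has no larger copy to compare with, so the usual cavity lower bound is unavailable. We choose a new cell after every block instead. This loses almost nothing because the dual is convex in the reciprocal of its order parameter.

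The main imported result is a concavity theorem of Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}. Adding hierarchical fields and arguing at contact points follows Mourrat \cite{Mou} and the perceptron proofs \cite{OA1}. Obtaining convexity from stochastic control is an idea of Auffinger and Chen \cite{AC}. Our covariance estimate is the standard one of stochastic localization \cite{Eld}, and the choice of cells is modelled on Blackwell approachability \cite{Bla}.

\section{Random linearly constrained programs}

We study a quadratic problem, to which (\ref{xi}) is reduced in Section \ref{nonhom}. Fix $L\ge1$. There are $I\le L$ spaces $\R^{n_i}$, called \emph{legs}, with $\alpha_i=n_i/n\in[1/L,L]$. A \emph{system} is a set $\T$ with a function $F:\T\to[-L,L]$ and maps $x_i:\T\to\R^{n_i}$ such that $|x_i|^2=\alpha_in$. Subsets of a system are systems.

The coordinates of $\bigoplus_i\R^{n_i}$ are grouped into \emph{sites}. A site is either one coordinate or two coordinates from different legs. A \emph{coupling} is a symmetric matrix $C$ with $\|C\|\le L$ that is block diagonal over the sites. With independent Haar orthogonal matrices $O_i$, the random primal is
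\[
\Xi(\T)=\sup_{\tau\in\T}\Big(F(\tau)+\frac1{2n}z^TCz\Big),\qquad z=(O_ix_i(\tau))_{i\le I}.
\]
Adding a multiple of the identity to $C$ shifts the primal and the dual below equally, so all proofs assume $C\succeq0$.

We write $\tr=n^{-1}\mathrm{Tr}$, and $\Pi_i$ for the projection on leg $i$. An $I$-tuple $b$ is identified with $\sum_ib_i\Pi_i$. For tuples of functions and measures, $\la c,h\ra=\sum_i\alpha_i\int c_i\,dh_i$. Other operations on tuples act leg by leg, and we often omit the leg index. Constants $K$ do not depend on $n$ and may change from line to line.

\subsection{Fully lifted interpolation}

A \emph{field} $h=(h_i)$ is a tuple of finite measures with compact support in $[0,\infty)$, whose points we call \emph{levels}. Its total mass is $|h|$, and $\Gamma_i=\int m\,h_i(dm)$. Let $\cH_N$ be the set of fields with mass and levels at most $N$.

A field is \emph{discrete} if it is carried by levels $0<m_1<\dots<m_r$. Take independent centered Gaussian vectors $Y^j$ whose coordinates on leg $i$ are independent with variance $h_i(\{m_j\})$, and let $Y=\sum_jY^j$. For a function $X=X_r$ of these vectors, define the nested average by
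\[
X_{j-1}=m_j^{-1}\log\E_{Y^j}\exp(m_jX_j),\qquad \N[X]=X_0.
\]
With $H(\tau)=nF+x\cdot Y-\frac12\sum_i\Gamma_i|x_i|^2$, set
\[
\psi_\T(h)=\frac1n\N\Big[\sup_\tau H(\tau)\Big],\qquad
\psi^\beta_\T(h)=\frac1n\N\Big[\frac1\beta\log\sum_\tau\exp(\beta H(\tau))\Big].
\]
The second version is used for finite $\T$ and $m_r\le\beta$. Both equal $F$ on a singleton.

Regard the sum over $\tau$ as a last stage with exponent $\beta$. Let $P$ be the law of $(Y^1,\dots,Y^r,\tau)$ in which each stage is tilted by $\exp(m_j(X_j-X_{j-1}))$, the $X_j$ being the partial values in $n\psi^\beta$. Adding $X$ to $H$ increases $n\psi^\beta$ by $\N^P[X]$, the nested average formed with $P$. It is convex in $X$ and nondecreasing in each exponent. In particular,
\begin{equation}\label{jensen}
\E_PX\le m_1^{-1}\log\E_P\exp(m_1X)\le\N^P[X]\le\beta^{-1}\log\E_P\exp(\beta X).
\end{equation}

We use the standard continuous-time description of $P$ \cite{AC,BCHIM}. Run the stages one after another as Brownian motions, with level $\zeta_s$ and variance rate $\sigma_{i,s}^2$ at time $s$. Let $[m]$ be the time at which all levels up to $m$ are complete. Let $U(s,y)$ be the partial value, and $M_s=\nabla U(s,Y_s)=\E_P[x|\F_s]$. For a $P$-Brownian motion $W$,
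\begin{equation}\label{sde}
\begin{gathered}
dY=\sigma\,dW+\zeta\sigma^2M\,ds,\qquad dM=\nabla^2U\,\sigma\,dW,\\
\nabla^2U(s,Y_s)=\zeta_s\Cov(x|\F_s)+\int_{\zeta_s}^\beta\E_P\big[(x-M_{[m]})^{\otimes2}\big|\F_s\big]dm.
\end{gathered}
\end{equation}
The last identity follows by differentiating the recursion twice. For a time interval $J$ after $s_0$, let $Y_i(J)$ be the increment of $Y_i$, and put $Z_i(J)=x_i\cdot Y_i(J)-|x_i|^2\int_J\zeta\sigma_i^2ds$. Then (\ref{sde}) gives
\begin{equation}\label{der}
\E_P[Z_i(J)|\F_{s_0}]=\int_J\sigma_i^2\int_{\zeta_s}^\beta\E_P\big[|x_i-M_{i,[m]}|^2\big|\F_{s_0}\big]\,dm\,ds.
\end{equation}
In the rest of this subsection the vectors need only satisfy $|x|^2\le Kn$, in total dimension $d\le Kn$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(i)] $\psi^\beta$ is nondecreasing in $h$ and is $K(1+\beta)$-Lipschitz for the bounded Lipschitz metric. It thus extends to all fields on $[0,\beta]$.
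\item[(ii)] Raising the level of a mass $a$ of $h_i$ by $s$ lowers $\psi^\beta$ by an amount in $[0,as\sup|x_i|^2/2n]$. Also $\psi^\beta(h)\le\psi^\beta(0)+\sup|x|\sqrt{d|h|}/n$. The same holds for $\psi$.
\item[(iii)] Moving each $x(\tau)$ by at most $\theta\sqrt n$ changes $\psi^\beta$ and $\psi$ by at most $K_N\theta$ on $\cH_N$.
\item[(iv)] For discrete $h$, $\psi^\beta_{\T_1\cup\dots\cup\T_q}(h)\le\max_a\psi^\beta_{\T_a}(h)+\log q/(m_1n)$.
\item[(v)] Given $\theta$ and $N$, there are $\T^0\subseteq\T$ with $|\T^0|\le\exp(Kn)$ and a map $\T\to\T^0$ with the following property. If $A\subseteq\T^0$ has preimage $\bar A$, then $|\Xi(\bar A)-\Xi(A)|\le\theta$, and $|\psi_{\bar A}-\psi_A^\beta|\le\theta$ on $\cH_N$ for all $\beta\ge K$. In particular, $\psi$ extends continuously to all fields.
\end{enumerate}
\end{lemma}
\begin{proof}
By (\ref{der}), the derivative of $\psi^\beta$ in the mass of $h_i$ at $m$ is $\frac1{2n}\int_m^\beta\E_P|x_i-M_{i,[m']}|^2dm'$. This gives (i) and the first part of (ii). For the second part, move all mass to level $0$. Along a linear motion of $x$, the derivative of $\psi^\beta$ is $n^{-1}\E_P\,\dot x\cdot(Y-\Gamma x)$, and $\E_P|Y|\le K_N\sqrt n$ by (\ref{sde}). This gives (iii). Both statements pass to $\psi$ by letting $\beta\to\infty$ and exhausting $\T$ by finite subsets.

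For (iv), the operation $m^{-1}\log\sum_a\exp(m\,\cdot)$ is nonincreasing in $m$ and commutes with a stage of exponent $m$. Move it outward through the stages. For (v), divide the range of $x$ into $\exp(Kn)$ pieces of small diameter and keep a near maximizer of $F$ in each. Then use (iii) and $0\le\psi_A^\beta-\psi_A\le\log|A|/(\beta n)$.
\end{proof}

The following is the first assertion of Theorem 1.1 of \cite{BCHIM}, for a finitely supported vector spin.

\begin{theorem}[\cite{BCHIM}]\label{conc}
Let $\T$ be finite and let $\mu$ be a probability measure with full support on $\T$. Write $\psi^\beta_\T(h;\varphi)$ for the value with $F+\varphi$ in place of $F$. Then $h\mapsto\inf_{\varphi:\T\to\R}\{\psi^\beta_\T(h;\varphi)-\mu(\varphi)\}$ is concave.
\end{theorem}
The path in \cite{BCHIM} is a multiple of $u\mapsto\sum_ih_i([0,\beta u])\Pi_i$, and the free energy there has the opposite sign. Their self-overlap correction differs from ours, which adds only a term linear in $h$. Labels with equal vectors can be separated by extra coordinates that carry no field.

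Call a function \emph{$\theta$-concave} if it is uniformly within $\theta$ of a concave function.

\begin{lemma}\label{part}
Given $\theta,\beta,K$, there is $N'$ such that the following holds for large $n$. Every $\T$ with $|\T|\le\exp(Kn)$ and $|F|\le K$ has a partition into at most $N'$ cells, on each of which $\psi^\beta$ is $\theta$-concave on the fields of mass at most $K$.
\end{lemma}
\begin{proof}
Fix a fine finite net of discrete fields, and let $\mu_A$ be uniform on $A$. For $h$ in the net, let $\varphi_h$ minimize $\psi^\beta_\T(h;\varphi)-\mu_\T(\varphi)$, which is coercive modulo constants. Under the corresponding $P$, the label $\tau$ is uniform. So (\ref{jensen}) gives, for all $A\subseteq\T$ and $\varphi$,
\begin{equation}\label{restr}
\psi_A^\beta(h;\varphi_h+\varphi)\ge\psi_\T^\beta(h;\varphi_h)+\mu_A(\varphi)-\frac{\log(|\T|/|A|)}{m_1n}.
\end{equation}
Taking singletons shows that $\varphi_h$ has bounded oscillation. Hence there is a set $A$ containing a fixed positive fraction of $\T$ on which every $\varphi_h$ oscillates by at most $\theta$. By (\ref{restr}), on the net,
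\[
\psi_A^\beta(h)-\theta-o(1)\le\inf_\varphi\{\psi_A^\beta(h;\varphi)-\mu_A(\varphi)\}\le\psi_A^\beta(h).
\]
Theorem \ref{conc} and Lemma \ref{basic}(i) show that $\psi_A^\beta$ is $2\theta$-concave. Remove $A$ and repeat, which produces $O(n)$ cells. Now merge the cells whose values on the net agree after rounding to $\theta\mathbb Z$. A bounded number of cells remain, and they are $5\theta$-concave by Lemma \ref{basic}(iv). Replace $\theta$ by $\theta/5$.
\end{proof}

\subsection{The fully lifted dual}

For a field $k$ supported in $(0,\infty)$ and a tuple $b\succ C$, put $B(m)=b+\int_{(0,m]}m'\,k(dm')$ and $Q=(B-C)^{-1}$. Define
\begin{equation}\label{Lam}
\begin{aligned}
\Lambda(k,b)&=\frac12\tr b+\frac12\int_0^\infty\frac{\tr\log(B(m)-C)-\tr\log(b-C)}{m^2}\,dm
=\frac12\tr b+\frac12\int\tr(Q\,dk),\\
\psi_C(k)&=\inf_{b\succ C}\Lambda(k,b).
\end{aligned}
\end{equation}
In integrals against $dk$, an atom is traversed linearly. For discrete $k$, Gaussian integration gives
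\begin{equation}\label{gauss}
\Lambda(k,b)=\tfrac12\tr b+\tfrac1n\N\big[\max_z\big(z\cdot Y-\tfrac12z^T(B(\infty)-C)z\big)\big].
\end{equation}

A \emph{profile} is a tuple $\chi$ of positive, continuous, nondecreasing, concave functions of $e\in[0,1]$. Put $w=1/\chi$ and $c_\chi(m)=\max_e(\chi(e)-me)$. We use $\chi$ and $w$ interchangeably as arguments. With $de$ denoting Lebesgue measure on each leg, define
\begin{equation}\label{dual}
\begin{gathered}
S_\T(\chi)=\sup_h\big\{\psi_\T(h)-\tfrac12\la c_\chi,h\ra\big\},\qquad
S_C(\chi)=\sup_k\big\{\psi_C(k)-\tfrac12\la c_\chi,k\ra\big\},\\
\Phi(\chi)=S_C(\chi)-\tfrac12\la w,de\ra,\qquad
\D_N(\T)=\inf_{\chi\in\cK_N}\big\{S_\T(\chi)+\Phi(\chi)\big\}.
\end{gathered}
\end{equation}
Here $\cK_N$ is the set of profiles with $1/N\le\chi\le N$. The term $S_\T$ depends only on the system, and $\Phi$ only on the coupling.

We record some properties of $\psi_C$. By (\ref{Lam}), $\Lambda$ is concave in $k$ and convex in $b$, and $\psi_C$ is $K$-Lipschitz in $C$ for the operator norm. Replacing $b$ by $b+a$ costs at most $Ka$, after which each site contributes at most $|k|/(2an)$ to the integral. This has two consequences. First, $\psi_C(k)\le\psi_C(0)+K\sqrt{|k|}$. Second, if $\bar C$ differs from $C$ on at most $\eps n$ sites and $\{b\succ\bar C\}=\{b\succ C\}$, then
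\begin{equation}\label{rare}
|\psi_C(k)-\psi_{\bar C}(k)|\le K\sqrt{\eps|k|}.
\end{equation}
Next put
\[
\hat\chi_i(m)=\frac{\tr(\Pi_iQ(m))}{\alpha_i},\qquad
\hat e_i(m)=\frac1{\alpha_i}\int_{(m,\infty)}\tr(\Pi_iQ\,dk\,Q),\qquad \hat c=\hat\chi-m\hat e.
\]
Differentiation gives $\hat c'=-\hat e$, $\partial_{k_i(m)}\Lambda=\frac{\alpha_i}2\hat c_i(m)$ and $\partial_{b_i}\Lambda=\frac{\alpha_i}2(1-\hat e_i(0))$.

If every $k_i$ is nonzero, $\Lambda$ blows up at the boundary of $\{b\succ C\}$. The minimum in $b$ is then attained and satisfies $\hat e(0)=1$. At that point $\hat c$ is convex, has slopes in $[-1,0]$, and is eventually a positive constant. So $\hat c=c_{\bar\chi}$ for a profile $\bar\chi$, and concavity in $k$ gives
\begin{equation}\label{fenchel}
\psi_C(k)=S_C(\bar\chi)+\tfrac12\la c_{\bar\chi},k\ra.
\end{equation}
The slope bounds show that $\psi_C$ also satisfies the first statement of Lemma \ref{basic}(ii), with $\alpha_i$ in place of $\sup|x_i|^2/n$. Fields with a zero leg are covered by decreasing limits.

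Let $\W$ be the set of $w=1/\chi$ with $\chi\in C^2$, $\chi>0$, $\chi'>0$ and $\chi''<0$ on $[0,1]$. In terms of $w$ these conditions read $w>0$, $w'<0$ and $w''>2w'^2/w$. Hence $\W$ is an open convex cone. For a tuple $\delta$ of finite measures on $[0,1]$, let $h(\delta,w)$ be the image of $w^2\delta$ under $\chi'$.

In the next lemma $\psi$ is one of three functions. It is $\psi_\T$ or $\psi_C$, with $t=1$. Or it is $\psi^\beta_\T(\cdot+h^0)$ for a fixed field $h^0$, with $|x_i|^2=t\alpha_in$ and $\beta$ larger than all slopes considered. Put
\begin{equation}\label{Sg}
S(w)=\sup_h\{\psi(h)-\tfrac t2\la c_\chi,h\ra\},\qquad g(\delta,w)=\psi(h(\delta,w))-\tfrac t2\la c_\chi,h(\delta,w)\ra.
\end{equation}
Since $c_\chi\ge\chi(0)$ and $\psi$ grows at most like $\sqrt{|h|}$, near maximizers have bounded mass. In particular, $S$ is continuous under uniform convergence of profiles.

\begin{lemma}\label{convex}
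For $w\in\W$ we have $S(w)=\max_\delta g(\delta,w)$, and $g(\delta,\cdot)$ is convex. For small $v$, locally uniformly in $w$,
\begin{equation}\label{quad}
g(\delta,w+v)\le S(w)+\tfrac t2\la v,\delta\ra+K|\delta|\,\|v\|_{C^2}^2.
\end{equation}
Consequently every maximizer $\delta$ satisfies $S(\bar w)\ge S(w)+\frac t2\la\bar w-w,\delta\ra$ for $\bar w\in\W$.
\end{lemma}
\begin{proof}
The function $c_\chi$ has slope $-1$ below $\chi'(1)$ and is constant above $\chi'(0)$. By Lemma \ref{basic}(ii), mass can be moved into $[\chi'(1),\chi'(0)]$ without loss. The fields supported there are exactly the $h(\delta,w)$. The maximum exists by upper semicontinuity.

By weak continuity of $\psi_\T$, $\psi^\beta_\T$ and $\Lambda(\cdot,b)$, it suffices to prove convexity for finitely supported $\delta$ and discrete $h^0$. An atom of $\delta_i$ of mass $a$ at $e$ gives a stage on leg $i$ with standard deviation $\sigma=\sqrt a\,w(e)$ and with $\gamma:=m\sigma^2=-aw'(e)$. Both are linear in $w$. By the Bou\'e--Dupuis formula \cite{BD}, this stage maps a function $U$ to
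\[
y\mapsto\sup_{v\text{ adapted}}\E\Big[U\Big(y+\sigma W_1+\gamma\int_0^1v\Big)-\frac\gamma2\int_0^1|v|^2\Big].
\]
It therefore preserves joint convexity in $(y,w)$. The terminal function is jointly convex because $\Gamma$ is affine in $w$. Thus every fixed ordering of the stages gives a convex function of $w$.

By Minkowski's integral inequality, the ordering with smaller exponents outside gives the largest value. So $\psi(h(\delta,w))$ is a maximum of convex functions. For $\psi_C$, apply this to (\ref{gauss}) jointly in $(w,b)$ and then minimize over $b$. The remaining term $\la c_\chi,h(\delta,w)\ra=\la w+ew',\delta\ra$ is linear.

For (\ref{quad}), let $\bar w=w+v=1/\bar\chi$. The definition of $S$ gives $g(\delta,\bar w)\le S(w)+\frac t2\la c_\chi-c_{\bar\chi},h(\delta,\bar w)\ra$. At $m=\bar\chi'(e)$, strong concavity of $\chi$ gives
\[
c_\chi(m)-c_{\bar\chi}(m)\le\chi(e)-\bar\chi(e)+K(\bar\chi'(e)-\chi'(e))^2.
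\]
Finally, $(\chi-\bar\chi)\bar w^2=v+v^2/w$.
\end{proof}

\begin{lemma}\label{spec}
For all profiles, $\Phi(\chi)-\Phi(\bar\chi)\le K\max(\chi-\bar\chi)_+$ with $K=K(L)$. Moreover, given $N$ and $\eta$, there is a finite set $\Omega_0\subset\W$, depending only on $N,\eta,L$, such that every profile $\chi\le N$ has a majorant $\bar\chi$ with $1/\bar\chi\in\Omega_0$ and $\Phi(\bar\chi)\le\Phi(\chi)+\eta$.
\end{lemma}
\begin{proof}
Let $w\in\W$ and let $k=h(\delta,w)$ attain $S_C(w)$. The function $\Lambda$ is concave--convex, and its sublevel sets in $b$ are compact for any field with no zero leg. The minimax theorem therefore completes $k$ to a saddle point $(k,b)$ with $b\succ C$. There $\hat e(0)=1$ and $\hat c\le c_\chi$, with equality on the support of $k$.

It follows that $\hat\chi(m)\le\chi(\hat e(m))$ for all $m$. Since $c_\chi$ is $C^1$, on the support of $k_i$ the function $\hat c_i$ is differentiable, $\chi_i'(\hat e_i(m))=m$, and $\hat\chi_i(m)=\chi_i(\hat e_i(m))$. In particular $k$ has no atoms. So $de-\delta_i$ is the image under $\hat e_i$ of $\rho_i=-d\hat e_i-\hat\chi_i^2dk_i$. Now
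\[
\alpha_i\rho_i=\min_{a\in\R}\tr\big((\Pi_iQ-a\Pi_i)\,dk\,(\Pi_iQ-a\Pi_i)^T\big)\ge0,
\]
and, because $C\succeq0$,
\begin{equation}\label{res}
\Pi_iQ-\Pi_i/B_i=\Pi_iCQ/B_i,\qquad 1/B_i\le\hat\chi_i.
\end{equation}
Taking $a=1/B_i$ yields $\la w^2,de-\delta\ra\le\|C\|^2\int\tr(Q\,dk\,Q)=\|C\|^2\sum_i\alpha_i$. By Lemma \ref{convex},
\[
\Phi(w)-\Phi(w+v)\le\tfrac12\la v,de-\delta\ra\le K\max(v/w^2)_+.
\]
Sum this over a fine subdivision of the segment from $\chi$ to $\bar\chi$. This proves the first claim on $\W$, and by density for all profiles.

For the second claim, add a small constant $a$ to $\chi$, at cost $Ka$. Then replace $\chi$ on $[0,e_0]$ by a supporting line at $e_0$. This does not increase $S_C$, so it costs at most $Ke_0/a$. The resulting profiles are uniformly bounded and Lipschitz. Finitely many smooth profiles therefore approximate them all from above.
\end{proof}

\subsection{Removing one site}

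Call a sequence of couplings \emph{regular} if its sites have finitely many types $\ell$, each occurring $N_\ell$ times with $N_\ell/n\to\pi_\ell>0$. A type consists of a set of legs and a matrix $C_\ell$. In this subsection and the next the coupling is regular. We replace $\alpha_i$ and $\tr$ by their limits, which changes $\Xi$ and $\D_N$ by $o(1)$.

Suppose that $\T$ is finite, that $|x|^2\le Kn$, and that $x_i$ lies in a space of dimension $d_i\asymp n$. To \emph{remove a site} of type $\ell$, draw a uniform unit vector $u_i$ for each of its legs and put $z_i=u_i\cdot x_i$. Replace $x_i$ by $x_i-z_iu_i\in u_i^\perp$, and add to $nF$ the quantity
\[
\phi_b(z)=\tfrac12z^TC_\ell z-\omega_R(z)-\tfrac12\textstyle\sum_ib_i(z_i^2-1),\qquad\omega_R(z)=R\sum_i(|z_i|-R)_+^2.
\]
Then $n\psi^\beta(h)$ changes by
\[
\Delta=\N^P[X(z,y)],\qquad y_i=u_i\cdot Y_i,\qquad X(z,y)=\phi_b(z)-z\cdot y+\tfrac12\textstyle\sum_i\Gamma_iz_i^2.
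\]
By (\ref{sde}), $z$ and $y$ are uniformly sub-Gaussian under the product of $P$ and the law of $u$. For bounded $b$ and $|h|$ and large $R$, we have $X\le K_R+2|y|^2/R$. We always take $R$ so large that this and (\ref{jensen}) give
\begin{equation}\label{mom}
\E_u\E_P\exp(2\beta X)\le K_R,\qquad\E_u\Delta^2\le K_R.
\end{equation}

We compare $\E_u\Delta$ with a scalar model. A \emph{Gaussian chain} consists of levels $0<m_1<\dots<m_r=\beta$, a number $\lambda>0$, and for each leg positive numbers $p_j,h_j$ such that
\[
\textstyle\sum_jp_j=1,\qquad h_j<h_j^\circ:=p_j/(\chi_{j-1}\chi_j),\qquad\text{where }\chi_j=\lambda+\sum_{l>j}m_lp_l.
\]
Its field has mass $h_j$ at $m_j$. Its profile starts at $\lambda$ and has slope $m_j$ on an interval of length $p_j$. Take centered Gaussian pairs $(\mathsf a_j,\mathsf n_j)$, independent over $j$ and over legs, with covariance
\begin{equation}\label{cov}
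\begin{pmatrix}p_j&h_j\chi_{j-1}\\h_j\chi_{j-1}&h_j+m_jh_j^2\chi_{j-1}\end{pmatrix}.
\end{equation}
Put $\mathsf a=\sum_j\mathsf a_j$ and $y=\sum_j(\mathsf n_j+m_jh_j\sum_{l<j}\mathsf a_l)$. With exponents $m_j$, and with the chain's own $\Gamma$ in $X$, define
\[
\V_\ell(b)=\N\big[\max_z\big(X(z,y)-|z-\mathsf a|^2/2\lambda\big)\big].
\]

\begin{lemma}\label{site}
Suppose that $d_i/n\to t\alpha_i>0$ and $b_n\to b$. Let $h_n\to h$ be discrete fields with levels in $[n^{-1/2},\beta]$, where each $h_i$ has support $[0,\beta]$. Suppose that $\psi^\beta_{\T_n}$ converges to a concave function $\psi$ on the fields of mass at most $2|h|$, and that $|x_i|^2/d_i\to1$ in $P$-probability.
\begin{enumerate}
\item[(i)] There is a unique tuple $\tilde c$ of convex functions, with slopes in $[-1,0]$ and vanishing on $[\beta,\infty)$, such that $\frac d{da}\psi(h+a\bar h)|_{a=0}=\frac t2\la\tilde c,\bar h\ra$ whenever $0\le\bar h\le h$.
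\item[(ii)] There are Gaussian chains indexed by small $\lambda$, depending only on $h$ and $\tilde c$, with the following properties as $\lambda\to0$. Their fields $h^\lambda$ tend to $h$, their profiles satisfy $c_{\chi^\lambda}\to\tilde c$ uniformly, and $\limsup_n|\E_u\Delta-\V^\lambda_\ell(b)|\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: concentration.} Let $\bar h_n\le h_n$ tend to $\bar h$. Multiplying this part of $Y$ by $1+a$ shows that $\psi^\beta_{\T_n}(h_n+(2a+a^2)\bar h_n)+Ka^2$ is convex in $a$. The limit of the first term is concave in $2a+a^2$. So it is differentiable at $0$, and the derivatives converge.

By (\ref{der}), every limit point of $m\mapsto d_i^{-1}\int_m^\beta\E_P|x_i-M_{i,[m']}|^2dm'$ satisfies (i). It is unique because $h_i$ has full support. Write $\tilde e=-\tilde c'$. Since $m_1n\to\infty$, the same differentiability, (\ref{jensen}) and Chernoff's bound give
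\begin{equation}\label{Z}
(Z_i(J)-\E_PZ_i(J))/n\to0\quad\text{in }L^1(P),\text{ uniformly over time intervals }J.
\end{equation}

\emph{Step 2: conditional means and covariances.} Fix a leg and a continuity point $a\in(0,\beta)$ of $\tilde e$. By (\ref{der}), (\ref{Z}) and full support, the random convex Lipschitz function
\[
m\mapsto d^{-1}\int_m^\beta\E_P\big[|x-M_{[m']}|^2\big|\F_{[a]}\big]dm'
\]
tends to $\tilde c$ on $[a,\beta]$ in probability. Its slopes converge as well, so $d^{-1}\E_P[|x-M_{[a]}|^2|\F_{[a]}]\ge\tilde e(a)-o_P(1)$. The mean of the left side tends to $\tilde e(a)$. Hence
\begin{equation}\label{M}
|M_{[a]}|^2/d\to1-\tilde e(a)\quad\text{in probability}.
\end{equation}
Let $a'>a$ be another continuity point. By (\ref{sde}), $\int\E_P\|\nabla^2U\sigma\|_F^2ds\le Kn$ and $\nabla^2U\succeq\zeta_s\Cov(x|\F_s)$. So at some time $s$ between $[a]$ and $[a']$, the covariance on our leg has $\E_P\|\Cov(x|\F_s)\|_F^2=O(n)$. The law of total covariance bounds $\E_P\|\Cov(x|\F_{[a]})\|/d$ by $\tilde e(a)-\tilde e(a')+o(1)$. Letting $a'\downarrow a$,
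\begin{equation}\label{op}
\E_P\|\Cov(x|\F_{[a]})\|=o(d).
\end{equation}

\emph{Step 3: Gram matrices.} From now on $0=m_0<\dots<m_r=\beta$ denotes a grid of mesh at most $\lambda^2$. Its interior points are chosen to be continuity points of $\tilde e$ and not atoms of $h$. Put $e_0=1$, $e_r=0$, $M_0=0$ and $M_r=x$, and for interior $j$ put $e_j=\tilde e(m_j)$ and $M_j=M_{[m_j]}$. Let $p_j=e_{j-1}-e_j$ and $\chi_j=\sum_{l>j}m_lp_l$. Let $h_j$ be the mass of $h$ in the $j$th grid interval, and $J_j$ the corresponding time interval. For $s\in J_j$ put
\[
N_{j,s}=\int_{J_j\cap[0,s]}(dY-\zeta\sigma^2M_{j-1}\,ds'),
\]
and let $N_j$ be its final value. Let $A_j=M_j-M_{j-1}$. Then $x=\sum_jA_j$ and $Y=\sum_j(N_j+\gamma_jM_{j-1})$, where $\gamma_j=\int_{J_j}\zeta\sigma^2ds$.

For $j\ge2$, the vectors $M_s-M_{j-1}$ and $N_{j,s}$ are centered given $\F_{[m_{j-1}]}$. By (\ref{sde}) and (\ref{op}), their conditional covariances have norm $o(d)$. So their inner products with $M_{j-1}$, and with conditionally independent copies, are $o(d)$. Combining this with (\ref{Z}) and (\ref{M}), for every $j$,
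\[
d^{-1}(M_s-M_{j-1})\cdot N_{j,s}=\int_{J_j\cap[0,s]}\big(\tilde c(\zeta)+\zeta e_{j-1}\big)\sigma^2ds'+o(1)\quad\text{in }L^1,
\]
and likewise for $d^{-1}A_r\cdot N_r$. On $J_j$ we have $\tilde c(\zeta)+\zeta e_{j-1}=\chi_{j-1}+O(\lambda^2)$. It\^o's formula gives
\[
d^{-1}|N_j|^2=h_j+\frac2d\int_{J_j}\zeta\sigma^2(M_s-M_{j-1})\cdot N_{j,s}\,ds+o(1).
\]
Thus, along a subsequence, the Gram matrix of $(A_j,N_j)/\sqrt d$ has a deterministic limit $\mathsf K_j$ within $O(\lambda^2h_j)$ of (\ref{cov}).

\emph{Step 4: the Gaussian limit.} Group the stages of $\N^P$ by the grid. Include the average over $u$, which has exponent $0$, in the first group. By monotonicity in the exponents, $\E_u\Delta$ lies between the $r$-stage nested averages with exponents $(m_{j-1})$ and $(m_j)$.

For $j\ge2$, project two conditionally independent copies of $(A_j,N_j)$ on $u$. By Step 3, the projections converge jointly to independent $N(0,\mathsf K_j)$ vectors. Hence the law of $(u\cdot A_j,u\cdot N_j)$ given $u$ and $\F_{[m_{j-1}]}$ tends to $N(0,\mathsf K_j)$ in probability, with independent limits on different legs. This is the argument of \cite{DF}. For $j=1$ we need only the unconditional convergence.

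The bound (\ref{mom}) and the quadratic growth of $X$ supply uniform integrability at every stage. By backward induction on $j$, both nested averages converge to their Gaussian versions, built from the $\mathsf K_j$ and the limits of the $\gamma_j$.

\emph{Step 5: passing to a chain.} Since $\det\mathsf K_j\ge0$, we have $h_j\chi_{j-1}\chi_j\le p_j+K\lambda^2(p_j+h_j)$. Put $p_j^\lambda=(p_j+\lambda h_j)/(1+\lambda\sum_lh_l)$ and $\chi_j^\lambda=\lambda+\sum_{l>j}m_lp_l^\lambda=\chi_j+O(\lambda)$. Using $\chi_{j-1}=\chi_j+m_jp_j$ and $\lambda\chi_j\le\sqrt\lambda\chi_j^2+\lambda^{3/2}$,
\[
h_j\chi^\lambda_{j-1}\chi_j^\lambda\le(1+K\sqrt\lambda)p_j+K\lambda^{3/2}h_j<(1+K'\sqrt\lambda)p_j^\lambda.
\]
So $h_j^\lambda=h_j/(1+K'\sqrt\lambda)$ defines a chain, and its field and profile converge as claimed.

By \cite{BD}, each Gaussian nested average equals $\sup_v\E[X-\frac12\|v\|^2]$. Here the $j$th pair is replaced by $\mathsf K_j^{1/2}(W^j_1+\sqrt{m_j}\int_0^1v^j)$, with the relevant covariance and exponent. For the chain one also puts $z=\mathsf a+\sqrt\lambda\,v^{r+1}$. Since $X\le K_R+2|y|^2/R$, we may restrict to $\E\|v\|^2\le K_R$, uniformly in the grid.

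Compare two models under the same control. The exponents differ by at most $\lambda^2$, and $\sum_j|\gamma_j-m_jh_j^\lambda|\to0$. If $\mathsf K^\lambda_j$ is the chain's covariance, the Powers--St{\o}rmer inequality gives
\[
\textstyle\sum_j\|\mathsf K_j^{1/2}-(\mathsf K_j^\lambda)^{1/2}\|_F^2\le\sum_j\|\mathsf K_j-\mathsf K_j^\lambda\|_1\to0.
\]
So the two versions of $(z,y)$ are close in $L^2$. As $|\nabla X|\le K_R(1+|z|+|y|)$, (ii) follows.
\end{proof}

\begin{lemma}\label{chain}
Consider a chain with profile $\chi$, field $h$ of bounded mass, and small $\lambda$. Let $\delta$ have density $h_j/h_j^\circ$ on the interval of slope $m_j$. Put $k=h^\circ-h$, $\V=\sum_\ell\pi_\ell\V_\ell$, and
\[
\mathsf v=\psi_C(k)-\tfrac12\la c_\chi,h^\circ\ra-\tfrac12\la w,de\ra.
\]
There is $b^\circ$ with $|b^\circ|\le K$ such that
\begin{equation}\label{Vb}
\mathsf v-\eps_R\le\V(b)\le\mathsf v+K|b-b^\circ|^2\qquad\text{for }|b-b^\circ|\le1/K.
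\end{equation}
Here $K$ depends neither on $R$ nor on the chain, and $\eps_R\to0$ uniformly as $R\to\infty$. Moreover,
\begin{equation}\label{two}
\inf_{\bar\chi}\big\{\Phi(\bar\chi)+\tfrac12\la\bar w-w,\delta\ra\big\}\le\mathsf v+\tfrac12\la c_\chi,h\ra\le\Phi(\chi).
\end{equation}
\end{lemma}
\begin{proof}
On each leg take independent $y_j\sim N(0,h_j)$ and $\bar y_j\sim N(0,k_j)$, and let $s_j=\sum_{l\le j}(y_l+\bar y_l)$. The nested average of $\lambda s_r^2/2$ is
\[
\sum_j\frac1{2m_j}\log\frac{\chi_{j-1}}{\chi_j}=\frac12\int w\,de,
\]
and it tilts stage $j$ by $\exp(m_j\chi_js_j^2/2)$. Under this tilt the pairs
\[
(\chi_js_j-\chi_{j-1}s_{j-1},\ \ y_j-m_jh_j\chi_{j-1}s_{j-1})
\]
are independent and centered, with covariance (\ref{cov}). So they realize the chain, with $\mathsf a=\lambda s_r$ and $y=\sum_jy_j$.

Undo the tilt by adding $\lambda s_r^2/2$ to the terminal function. Then $y$ cancels, and $z$ sees only the field $\sum_j\bar y_j$. Note that $1/\lambda-\Gamma=1/\chi_0+\sum_jm_jk_j$ and $\int c_\chi\,dh^\circ=1/\chi_0$. Let $\V_\infty$ be $\V$ without $\omega_R$. Then (\ref{gauss}) gives
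\[
\V_\infty(b)=\Lambda(k,b+1/\chi_0)-\tfrac12\la c_\chi,h^\circ\ra-\tfrac12\la w,de\ra.
\]
Its minimum is $\mathsf v$. Let $b^\circ$ attain it.

To bound $b^\circ$, fix a leg and write $b=b_i^\circ$. Then $B_j=b+1/\chi_j-\sum_{l\le j}m_lh_l>0$. Put $J=\int dk_i/B^2=\sum_jk_j/(B_{j-1}B_j)$. In the norm $\|A\|_k^2=\int\tr(A\,dk\,A^T)$, stationarity reads $\|\Pi_iQ\|_k^2=\alpha_i$. So (\ref{res}) and the triangle inequality give
\[
0\le1-J\le K/B_0=K\chi_0/(1+b\chi_0).
\]
If $b>\Gamma$, then $\chi(e)\ge e\chi_0$ gives $J\le\int(1+(b-\Gamma)\chi)^{-2}de\le1/(1+(b-\Gamma)\chi_0)$. Hence $b\le\Gamma+K$. If $b<0$, then $|b|\chi_0<1$ and
\[
1\ge J\ge\int(1+2|b|\chi)(de-\delta)\ge1+|b|\chi_0-3|h|\chi_0^2.
\]
Hence $b^2\le3|h|$.

Now $B(\infty)$ is large for small $\lambda$, so $\hat\chi(0)\le\beta+\hat\chi(\infty)\le K$. All $\pi_\ell$ are positive, so $\|Q\|\le K$. Expanding the resolvent to second order in (\ref{Lam}) and using $\|Q\|_k\le K$ gives the upper bound in (\ref{Vb}).

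Under the tilt associated with $\V_\infty(b^\circ)$, the maximizing $z$ is centered Gaussian. Stationarity gives $\sum_\ell\pi_\ell\E(z_i^2-1)=0$, the sum being over types that contain leg $i$. So the variances are bounded. Evaluating at this $z$ and applying Jensen's inequality gives $\V(b)\ge\mathsf v-\sum_\ell\pi_\ell\E\omega_R(z)$, which is the lower bound.

The upper bound in (\ref{two}) is the definition of $S_C$. By (\ref{fenchel}), the middle term of (\ref{two}) equals
\[
\Phi(\bar\chi)+\tfrac12\la\bar w-w,de\ra+\tfrac12\la c_{\bar\chi}-c_\chi,k\ra
\]
for some profile $\bar\chi$. The field $k$ is the image of $w^2(de-\delta)$ under $\chi'$. At $m=\chi'(e)$ we have $c_{\bar\chi}(m)-c_\chi(m)\ge\bar\chi(e)-\chi(e)$, and $(\bar\chi-\chi)w^2\ge w-\bar w$. This gives the lower bound.
\end{proof}

\subsection{Stationarization}\label{stat}

Given $\eta>0$ and $N_1\ge L^2/\eta$, we choose parameters in the following order.
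\begin{enumerate}
\item Let $\Omega$ be the convex hull of the set $\Omega_0$ of Lemma \ref{spec} for $(N_1,\eta)$. Give its span a Euclidean norm with $|w|^2\le\eta$ on $\Omega$. Put $\tilde\Phi(w)=\Phi(w)+|w|^2$. This function is strongly convex and Lipschitz on $\Omega$.
\item Choose small $t_0$, and then large $\beta$.
\item Choose a field $h^0$ that is uniform on $[0,\beta]$ on each leg, with $\beta|h^0|$ small.
\item Choose small $\nu$, and then large $R$.
\item Let $\eps=\eps_n\to0$ slowly.
\end{enumerate}

For $t\in[t_0,1]$, a \emph{stage-$t$ system} has at most $\exp(Kn)$ points, bounded $F$, and $|x_i|^2=t\alpha_in$ in dimension $(t\alpha_i+o(1))n$. Define $S$ and $g$ by (\ref{Sg}) with $\psi=\psi^\beta(\cdot+h^0)$. Put
\[
V(\T)=\min_{w\in\Omega}\{S(w)+t\tilde\Phi(w)\}.
\]
By Lemma \ref{basic}(ii), maximizing fields have mass at most $K_\Omega$, and
\begin{equation}\label{end}
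\max F\le S(w)\le\max F+K_\Omega t+\log|\T|/(\beta n).
\end{equation}

A \emph{block} consists of three operations. First remove $\lfloor\eps N_\ell\rfloor$ sites of each type, with $b=0$. Then discard each $\tau$ whose removed coordinates violate
\begin{equation}\label{keep}
\big|\textstyle\sum z_i^2-\eps\alpha_in\big|\le\nu\eps n
\end{equation}
for some $i$. Finally rescale each $x_i(\tau)$ to squared norm $(t-\eps)\alpha_in$. The result is a stage-$(t-\eps)$ system $\T^+$, with functions $S^+$ and $g^+$.

Let $\psi_j^b$ be the value of $\psi^\beta$ after $j$ removals with parameter $b$ and no discarding. Take an $\eps^2$-net of pairs $(h,b)$ in a fixed, sufficiently large bounded range, with $h$ discrete and with levels at least $n^{-1/2}$. Call the block \emph{good} if, at every net point, all partial sums of the martingale differences $\Delta-\E_u\Delta$ are at most $\eps^2n$ in absolute value.

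We let $\eps\to0$ so slowly that Lemma \ref{part} applies with $\theta=\eps^2$, and that $1/\eps$, the size of the net and the number of cells are all at most $n^{1/10}$. By (\ref{mom}) and Doob's inequality, a block is good with probability $1-O(n^{-3/5})$. A \emph{cell} now means a system whose $\psi^\beta$ is $\eps^2$-concave on the chosen range.

\begin{lemma}\label{block}
Let $\T_n$ be cells at stages $t_n\to t$, with good blocks and with $\psi^\beta_{\T_n}$ convergent. Suppose that $w_n\to w$ in $\Omega$, that $\delta_n\to\delta$, and that $g(\delta_n,w_n)\ge S(w_n)-o(1)$. Then there is a number $a$ with
\[
\min_{\bar w\in\Omega}\big\{\Phi(\bar w)+\tfrac12\la\bar w-w,\delta\ra\big\}-3\eta\le a\le\Phi(w)
\]
such that, for every $v_n\to0$ in the span of $\Omega$,
\[
\limsup_n\big|\eps^{-1}\big(g^+(\delta_n,w_n+v_n)-g(\delta_n,w_n+v_n)\big)-a\big|\le K\nu.
\]
The constant $K$ does not depend on $\nu$ or $R$.
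\end{lemma}
\begin{proof}
Put $h^*=h(\delta,w)$ and $h=h^*+h^0$. Replacing fields and parameters by net points costs $O(\eps^2)$. Goodness and (\ref{mom}) give $\psi_j^b=\psi^\beta_{\T_n}+O(\eps)$ uniformly. Compare $b$ with $b-(1,\dots,1)$ in (\ref{jensen}). This shows that the squares of the removed coordinates have total $P$-mean $O(\eps n)$. So Lemma \ref{site} applies at every removal in the block, with the same $h$ and $\tilde c$.

Apply Lemma \ref{chain} to the resulting chains. The pairs $(\mathsf v,b^\circ)$ are bounded. Pass to a limit point as $\lambda\to0$, keeping the notation. At the end of the block, for $b$ near $b^\circ$ and fields tending to $h$,
\[
\mathsf v-\eps_R-o(1)\le\eps^{-1}(\psi^b_{\rm end}-\psi^\beta_{\T_n})\le\mathsf v+K|b-b^\circ|^2+o(1).
\]

Consider the set on which (\ref{keep}) fails for a given leg and sign. Shift $b_i^\circ$ by $\nu/4K$ in the direction that favours this set. The upper bound then shows that its normalized increment at $b^\circ$ is at most $\mathsf v-\nu^2/16K+o(1)$. Take $R$ with $\eps_R<\nu^2/32K$. By Lemma \ref{basic}(iv), discarding these sets changes the value by $o(\eps)$.

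On the remaining set, replacing $b^\circ$ by $0$ and rescaling cost at most $K\nu\eps$, by (\ref{keep}) and Lemma \ref{basic}(iii). This proves the second claim with $a=\mathsf v+\frac12\la c_\chi,h^*\ra$.

The field $h^*$ is a maximizer in the limit problem. Apply Lemma \ref{site}(i) to restrictions of $h^0$ and to $h^*$. It gives $\tilde c\le c_\chi$, with equality on the support of $h^*$. Hence $\chi^\lambda\le\chi+o(1)$, and (\ref{two}) with Lemma \ref{spec} gives $a\le\Phi(w)$.

For the lower bound, consider the left side of (\ref{two}). Since $\delta^\lambda\le de$, capping $\bar\chi$ at $N_1$ costs at most $\eta$. By Lemma \ref{spec}, passing to $\Omega_0$ costs another $\eta$. For $\bar w\in\Omega_0$ write
\[
\la\bar w-w^\lambda,\delta^\lambda\ra=\big\la(\chi^\lambda)^2\bar w-\chi^\lambda,\ (w^\lambda)^2\delta^\lambda\big\ra.
\]
The image of $(w^\lambda)^2\delta^\lambda$ under the slope map is $h^\lambda$, which tends to $h^*+h^0$.

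At a point $m$ of the support of $h^*$, the convex function $\tilde c$ touches the $C^1$ function $c_\chi$ from below. So it is differentiable there. Consequently, points $e$ at which the slope of $\chi^\lambda$ tends to $m$ converge to $e_m=(\chi')^{-1}(m)$, and $\chi^\lambda(e)\to\chi(e_m)$. The part $h^*$ thus contributes $\la\bar w-w,\delta\ra$ in the limit. The part $h^0$ contributes at least $-K_\Omega|h^0|$, and $\la\tilde c,h^0\ra\le K_\Omega|h^0|$. For small $h^0$ these two errors total less than $\eta$.
\end{proof}

The next lemma lets us pass to a single cell. The slope of its dual may move by $\sqrt\theta$, but strong convexity turns this into a loss of order $\theta$.

\begin{lemma}\label{select}
Let $\T$ be a stage-$t$ system and let $w$ attain $V(\T)$. Suppose that $g(\cdot,w)$ is $\theta$-concave on the closed convex hull of its maximizers, with $\theta$ small. Then there is $\delta$ with $g(\delta,w)\ge S(w)-2\theta$ and
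\begin{equation}\label{foc}
\tfrac12\la\bar w-w,\delta\ra+\tilde\Phi(\bar w)\ge\tilde\Phi(w)+|\bar w-w|^2\qquad(\bar w\in\Omega).
\end{equation}
Suppose also that, for some $a$ and some small $\bar\theta\ge\theta$, a stage-$\bar t$ system $\bar\T$ satisfies
\[
\bar g(\delta,w)\ge g(\delta,w)+a-\bar\theta,\qquad\bar g(\delta,w+v)\le g(\delta,w+v)+a+\bar\theta\quad(|v|^2\le\bar\theta).
\]
Then $V(\bar\T)\ge V(\T)+a-(t-\bar t)\tilde\Phi(w)-K\bar\theta-K(t-\bar t)^2$, where $K$ depends only on $L,\eta,\Omega,t_0$.
\end{lemma}
\begin{proof}
Fix $\bar w\in\Omega$ and let $\delta_s$ be a maximizer at $w+s(\bar w-w)$. Minimality of $w$, Lemma \ref{convex} and convexity of $\tilde\Phi$ give $\frac12\la\bar w-w,\delta_s\ra+\tilde\Phi(\bar w)\ge\tilde\Phi(w)$. As $s\to0$, limit points of $\delta_s$ are maximizers at $w$. By the minimax theorem, one $\delta$ in the closed convex hull of the maximizers works for all $\bar w$. Strong convexity upgrades the inequality to (\ref{foc}), and $\theta$-concavity gives $g(\delta,w)\ge S(w)-2\theta$.

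Let $p$ be a subgradient of the convex function $\bar g(\delta,\cdot)$ at $w$. The hypotheses and (\ref{quad}) give $p\cdot v-\frac t2\la v,\delta\ra\le K\bar\theta$ for $|v|^2\le\bar\theta$. Hence, whenever $w+v\in\Omega$,
\[
\bar S(w+v)\ge S(w)+a-3\bar\theta+\tfrac t2\la v,\delta\ra-K\sqrt{\bar\theta}\,|v|.
\]
Add $\bar t\,\tilde\Phi(w+v)$ and use (\ref{foc}). The terms that depend on $v$ sum to at least $t|v|^2-K(\sqrt{\bar\theta}+|t-\bar t|)|v|$. Minimizing over $|v|$ finishes the proof.
\end{proof}

\section{Practical utilization}

Let $\D_N^\sharp(\T)$ be the infimum of $\max_a\D_N(\T_a)$ over the partitions $(\T_a)$ of $\T$ into at most $N$ sets. This deterministic number is our \textbf{fully lifted dual}.

\begin{theorem}\label{main}
Take any sequence of systems $\T_n$ and couplings $C_n$ with a common bound $L$.
\begin{enumerate}
\item[(a)] For every $N$, $\Xi(\T_n)\le\D_N(\T_n)+o_{\mathbb P}(1)$.
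\item[(b)] For every $\eta>0$ there is $N_0=N_0(\eta,L)$ with the following property. If $\psi_{\T_n}$ is $(1/N_0)$-concave on $\cH_{N_0}$, then $\Xi(\T_n)\ge\D_{N_0}(\T_n)-\eta$ with probability tending to $1$.
\item[(c)] With no assumption on $\T_n$, for all $N\ge N(\eta,L)$,
\[
\limsup_{n\to\infty}\E\big|\Xi(\T_n)-\D_N^\sharp(\T_n)\big|\le\eta\qquad\text{\bf(strong fl random duality)}.
\]
\item[(d)] $S_\T+\Phi$ is a convex function of $w=1/\chi$ on the convex set $\{1/\chi:\chi\in\cK_N\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (d) follows from Lemma \ref{convex} and the density of $\W$. We prove (a) and (b) up to errors $K(L)\eta$, first for regular couplings.

Choose $\Omega$ as in Section \ref{stat}, with $N_1\ge N$ in case (a). Choose $t_0\le\eta$ so small that $t_0(K_\Omega+\max_\Omega|\tilde\Phi|)\le\eta$. Choose $N_0$ so that $\cK_{N_0}$ contains the profiles of $\Omega$, $\cH_{N_0}$ contains all maximizing fields $h(\delta,w)$ with $w\in\Omega$, and $K/N_0\le\eta$ for the constant $K\ge1$ of Lemma \ref{select}. In case (b), these choices depend only on $\eta$ and $L$.

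By Lemma \ref{basic}(v), choose a finite $\T^0$, then $\beta$ and $h^0$, so that $\psi^\beta_{\T^0}(\cdot+h^0)$ is within $1/N_0$ of $\psi_\T$ on $\cH_{N_0}$. We also require $|\Xi(\T)-\Xi(\T^0)|\le\eta$ and $\log|\T^0|\le\eta\beta n$.

Given the earlier rows, each row of $O_i$ is uniform on the unit sphere of their orthogonal complement. We can therefore use the rows as the vectors $u_i$, and run blocks from stage $1$ down to a last stage $t\in[t_0,t_0+\eps)$.

\emph{Upper bound.} For large $n$, every cell with a good block satisfies
\begin{equation}\label{up}
S^+(w)\le S(w)+\eps(\Phi(w)+\eta)\qquad(w\in\Omega).
\end{equation}
Indeed, suppose this fails along a sequence, and let $\delta_n$ maximize $g^+$. Since $g^+\le g+O(\eps)$, it maximizes $g$ up to $o(1)$. Along a subsequence Lemma \ref{block} applies, and it gives a contradiction once $K\nu<\eta$.

At each stage, partition the whole current system by Lemma \ref{part}. With probability tending to $1$, the blocks are good for all cells at all stages. By Lemma \ref{basic}(iv), (\ref{up}) then holds for the whole system up to $o(\eps)$. Summing and using (\ref{end}), the final weights satisfy
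\[
\max F_{\rm end}\le S_\T(w)+\Phi(w)+K\eta\qquad(w\in\Omega).
\]

It remains to follow the primal maximizer $\tau^*\in\T^0$, with ties broken in a fixed order. Rotate the coordinates of the sites of type $\ell$ by one orthogonal matrix, the same on both legs. This preserves the law of the $O_i$ and the objective of every $\tau$. So the coordinates of $O_ix_i(\tau^*)$ of type $\ell$ are uniform on a sphere, given their norm.

With probability tending to $1$, every block therefore removes squared norm $(1+o(1))\eps\alpha_in$ from $x_i(\tau^*)$. Then $\tau^*$ is never discarded, and its total rescaling is $1+o(1)$. For large $R$, its total penalty $\omega_R$ is at most $\eta n$. The unremoved sites contribute at most $Kt_0$ to its objective. Thus $\Xi(\T^0)\le\max F_{\rm end}+K\eta$. Since $S_\T$ is nonincreasing in $\chi$, Lemma \ref{spec} gives (a).

\emph{Lower bound.} For large $n$, every cell $\T$ with a good block has a cell $\bar\T\subseteq\T^+$ with
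\begin{equation}\label{low}
V(\bar\T)\ge V(\T)-5\eta\eps.
\end{equation}
Again it suffices to argue along a convergent subsequence. Take $w$ and $\delta$ from Lemma \ref{select}. By (\ref{foc}), the number $a$ of Lemma \ref{block} is at least $\tilde\Phi(w)-4\eta-o(1)$. Partition $\T^+$ by Lemma \ref{part}. By Lemma \ref{basic}(iv), some cell $\bar\T$ has $\bar g(\delta,w)\ge g^+(\delta,w)-o(\eps)$, while $\bar g\le g^+$ everywhere. Lemma \ref{select} now applies with $\eps a$ in place of $a$ and with $\bar\theta=K\nu\eps$. It gives (\ref{low}) for small $\nu$.

Under the hypothesis of (b), the function $g(\cdot,w)$ of $\T^0$ is $(2/N_0)$-concave. Apply Lemma \ref{select} in the same way, with $a=0$ and $\bar t=t=1$. It gives a first cell $\bar\T\subseteq\T^0$ with $V(\bar\T)\ge V(\T^0)-K\eta$.

Now iterate (\ref{low}). Each cell is chosen before its block is revealed, so all these blocks are good with probability tending to $1$. By (\ref{end}), some surviving $\tau$ has $F_{\rm end}(\tau)\ge\D_{N_0}(\T)-K\eta$. Its total rescaling is $1+O(\nu/t_0)$. Since $\omega_R\ge0$ and $C\succeq0$, its true objective is at least $F_{\rm end}(\tau)-K\nu/t_0$. This proves (b).

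\emph{General couplings.} Round the site matrices to a finite $\eta$-net of positive definite matrices. This changes the primal and the dual by at most $K\eta$. Along a subsequence, the set of types is fixed and the frequencies converge, possibly to $0$.

Let $J$ be the set of coordinates of all sites of zero frequency, together with a fraction $\eps_1$ of the sites of each other type. Rebuild the sites inside $J$ so that every type has positive frequency there. Fill the rest of $J$ with one-coordinate sites of matrix $0$, also with positive frequency on every leg. The new coupling is regular and has the same set $\{b\succ C\}$. By (\ref{rare}), the dual changes little when $\eps_1$ is small.

For the primal, let $C^0$ be the coupling set to zero on $J$. For either coupling,
\[
\Xi=\max_v\Big\{Z(v)-\frac{v^TC_J^{-1}v}{2n}\Big\},\qquad Z(v)=\sup_\tau\Big(F+\frac{z^TC^0z}{2n}+\frac{v\cdot z}n\Big),
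\]
where $v$ is supported on the nonzero sites of $J$. Only $|v|\le K\sqrt n$ matters.

The function $Z(v)$ is $K$-Lipschitz in the $O_i$ for the Frobenius norm, and $(K/\sqrt n)$-Lipschitz in $v$. It is invariant under a reflection of leg $i$ inside $J$ that fixes $v_i$, so we may condition on the determinants. Concentration on products of special orthogonal groups \cite{Mec} gives $\mathbb P(|Z(v)-\E Z(v)|>s)\le2\exp(-ns^2/K)$. A union bound over a net of size $(K/\eps_1)^{K\eps_1n}$ lets us replace $Z$ by $\E Z$, with error $K\sqrt{\eps_1\log(1/\eps_1)}$.

By invariance, $\E Z(v)$ depends only on the norms $|v_i|$. All entries of $v$ of one type can be merged into a single site, keeping the norm on each of its legs. With a suitable relative sign, Cauchy--Schwarz shows that this does not increase $v^TC_J^{-1}v$. So the maximum depends only on which nonzero types occur in $J$, and these are the same for both couplings. This proves (a) and (b) in general.

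\emph{Part (c).} Applying (a) to each set of a nearly optimal partition gives $\Xi\le\D_N^\sharp+o_{\mathbb P}(1)$. By Lemmas \ref{basic}(v) and \ref{part}, $\T_n$ has a partition into $N'(\eta,L)$ sets that satisfy the hypothesis of (b). So $\Xi\ge\D_N^\sharp-\eta$ with probability tending to $1$ whenever $N\ge\max(N_0,N')$. Both quantities are bounded for fixed $N$, which gives (c).
\end{proof}

\subsection{Non-homogeneous linear constraints}\label{nonhom}

We return to (\ref{xi}). Let $G=O_2^TDO_1$, where $D$ is any $n_2\times n$ diagonal matrix with $\|D\|\le L$ and $\alpha_2=n_2/n\in[1/L,L]$. Let $\cX$ and $\cY$ be arbitrary nonempty subsets of the balls of radius $L$, and let $|f|\le L$. Right-hand sides of the constraints are included in $f(x,y)$. As in \cite{Sto}, the multipliers are assumed bounded.

Fix an integer $\kappa$. For positive multiples $r_1,r_2$ of $1/\kappa$, both at most $(L+1)^2$, define a system with two legs:
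\[
\T_r=\{(x,u):x\in\cX,\ r_1-1/\kappa\le|x|\le r_1,\ u\in\R^{n_2},\ |u|=1\},\qquad
F=-\sup_{y\in\cY}\big(f(x,y)+r_2y^Tu\big).
\]
Its vectors are $x_1=\sqrt n\,\hat x$ and $x_2=\sqrt{n_2}\,u$, where $\hat x=x/|x|$, or a fixed unit vector if $x=0$. Its coupling is given by $z^TCz=-\kappa|r_2z_2/\sqrt{\alpha_2}-r_1Dz_1|^2$.

\begin{theorem}\label{minmax}
For every sequence of such problems, with the maximum taken over the nonempty $\T_r$,
\[
\limsup_{N\to\infty}\limsup_{n\to\infty}\E\Big|\xi+\max_r\D_N^\sharp(\T_r)\Big|\le\frac{K(L)}\kappa.
\]
If $f(x,y)=f_1(x)+f_2(y)$, product partitions suffice. The dual on a cell $\cX'\times\mathcal U'$ then decouples as
\[
\inf_{\chi\in\cK_N}\{S_{\cX'}(\chi_1)+S_{\mathcal U'}(\chi_2)+\Phi(\chi_1,\chi_2)\}.
\]
\end{theorem}
\begin{proof}
The function $\ell(x,z)=\sup_y(f(x,y)+y^Tz)$ is $L$-Lipschitz in $z$, and $\xi=\inf_x\ell(x,Gx)$. By construction,
\[
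-\max_r\Xi(\T_r)=\inf_{r,x,u}\big\{\ell(x,r_2u)+\tfrac\kappa2|r_2u-r_1G\hat x|^2\big\}.
\]
We have $|r_1\hat x-x|\le1/\kappa$ and $\frac\kappa2s^2-Ls\ge-L^2/2\kappa$, so the right side is at least $\xi-K/\kappa$. Choosing $r_2u$ within $1/\kappa$ of $r_1G\hat x$ shows that it is at most $\xi+K/\kappa$. Now apply Theorem \ref{main}(c) to each $r$.

In the separable case $\T_r$ is a product, and $\psi$ is additive on products. Applying Lemma \ref{part} to each factor gives product cells that satisfy the hypothesis of Theorem \ref{main}(b).
\end{proof}

The theorem holds for all sequences, so random singular values independent of the $O_i$ are covered by conditioning. This includes the Gaussian matrices of \cite{Sto}, divided by $\sqrt n$, whose norm is bounded with probability tending to $1$. Independent invariant matrices $A$ and $B$ with different spectra are treated by the same proof, with one pair of legs for each.

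\subsection{Some examples}

\subsubsection{Random feasibility problems and perceptrons}

Let $\cY$ be the nonnegative part of the unit ball and let $f(x,y)=-y^T\mathbf b$. Then $\xi=\inf_{x\in\cX}|(Gx-\mathbf b)_+|$ is the least violation of the constraints. Theorem \ref{minmax} determines it for a perceptron with any bounded set of weights and any invariant pattern matrix of bounded norm. With the full ball and $\mathbf b=0$, it determines the restricted singular value $\inf_{x\in\cX}|Gx|$. The nonconvex sectional sets of compressed sensing in \cite{Sto} are one instance.

\subsubsection{A kinematic formula for nonconvex sets}

Let $\cX$ and $\mathcal Z$ be arbitrary nonempty subsets of the unit sphere of $\R^n$, and let $O$ be Haar distributed. Take $\T=\cX\times\mathcal Z$ with both vectors scaled by $\sqrt n$, $F=0$, and $C_\ell=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ at every site. Then $\Xi$ has the law of $\sup_{x,z}x^TOz$, and Theorem \ref{main} gives
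\[
\lim_{N\to\infty}\limsup_{n\to\infty}\E\big|\operatorname{dist}(\cX,O\mathcal Z)^2-2+2\D_N^\sharp(\cX\times\mathcal Z)\big|=0.
\]
This decides when two arbitrary sets in random position come within $o(1)$ of each other. For convex cones, the corresponding question is answered by statistical dimensions \cite{ALMT}.

\subsubsection{Homogeneous sets}

Suppose that $\T$ is finite and that a group acts transitively on it, preserving $F$ and acting orthogonally on each leg. For uniform $\mu$, convexity in $\varphi$ shows that a constant attains the infimum in Theorem \ref{conc}. So $\psi_\T$ is concave, and by Theorem \ref{main}(a) and (b) no partition is needed. Examples include hypercubes, permutation orbits, and every binary linear code embedded in $\{\pm1\}^n$.

\section{Summary of the formalism}

The method has four steps.
\begin{enumerate}
\item Write the program as a system with a quadratic coupling, using two legs for each matrix.
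\item Split the system into boundedly many cells on which the lifted functional $\psi$ is nearly concave.
\item Compute $S_\T$ from each cell, and $\Phi$ from the singular values.
\item Minimize $S_\T+\Phi$, which is convex in $1/\chi$, and take the best cell.
\end{enumerate}

\subsection{Connections with earlier forms of RDT}

If $\chi$ is constant, then so is $c_\chi$. By Lemma \ref{basic}(ii), the fields in $S_\T$ can then be placed at level $0$. Theorem \ref{main}(a) becomes a non-lifted bound of Gordon's type, which involves only expected suprema of linear Gaussian processes.

General profiles bring in nested averages of the kind used in \cite{Sto}. Theorem \ref{main}(d) removes the need to choose among stationary points: on each cell, every profile satisfying the first-order condition for a minimum is a global minimizer. The cells play the role that prescribed empirical measures play for product spaces in \cite{BCHIM}.

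\section{Conclusion}

We proved strong fully lifted random duality for arbitrary bounded sets and for all bi-orthogonally invariant matrices of bounded norm, with no stationarity assumption.

Several questions remain. We do not show that every solution of the stationarity equations in \cite{Sto} gives the correct value. The proof provides no rate of convergence and no efficient way to find the partition. It determines optimal values up to $o(1)$, so it does not separate exact feasibility from vanishing violation. Finally, each Haar matrix acts on a single vector. Matrix-valued variables would need a substitute for the convexity in Lemma \ref{convex}.

\end{document}
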